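# How Far Can the Generalization Gap Be Closed in Parameter-efficient Federated Edge Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated edge learning (FEEL) minimizes a training loss but is judged by a test loss. Du *et al.* link the two through a generalization statement $\phi$, which bounds the difference between test and training gradients by $\phi$ times the training gradient norm. Under this hypothesis, gradient flow enlarges the generalization gap by at most $\phi$ times the training progress, and no method can promise less. We determine the cost of reaching an $\varepsilon$-stationary point within a factor $1+\delta$ of this ideal, in expectation and up to an additive $\phi\delta\varepsilon^2/L$. For $L$-smooth nonconvex losses with initial suboptimality $\Delta$ and gradient variance $\sigma^2$, the optimal expected number of rounds is
$$\Theta\Big(\frac{L\Delta}{\varepsilon^2}\Big(\delta^{-1/3}+\frac{\sigma^2}{\delta\varepsilon^2}\Big)\Big).$$
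For deterministic schemes with noiseless gradients, the factor $\delta^{-1/3}$ becomes $\delta^{-1/2}$. These rates hold when the gradient bias due to pruning and client selection is below a constant multiple of $\sqrt\delta\,\varepsilon$. Above a larger multiple, no number of rounds suffices. The lower bounds cover all schemes that observe only training gradients, for small $\delta$ and $\varepsilon$, worst-case dimension, and model radius at least $\Delta/\varepsilon$. With $\delta\approx1-\phi$, they give the price of training without raising the test loss as $\phi\to1$.

## I. Introduction

### A. Background

Federated edge learning (FEEL) lets wireless devices train a shared model without uploading their data [2]. Since every round consumes energy and time, practical designs prune the model and schedule only some of the clients. These choices are commonly made by minimizing a convergence bound [3].

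Such bounds concern the training loss $\mathcal L$, whereas the model is evaluated on a test loss $\tilde{\mathcal L}$. To connect the two, Du *et al.* [1] introduce a generalization statement $\phi$ such that
$$\|\nabla\tilde{\mathcal L}(\omega)-\nabla\mathcal L(\omega)\|\le\phi\|\nabla\mathcal L(\omega)\|\quad\text{for all }\omega. \tag{1}$$
They use (1) to bound the growth of the generalization gap and the test gradient norm, and they allocate resources accordingly. This raises the question of what (1) can guarantee at best, and in how many rounds.

### B. Related Works

The complexity of stationarity alone is well understood. Stochastic gradient descent needs $O(L\Delta\varepsilon^{-2}(1+\sigma^2\varepsilon^{-2}))$ gradients [4], and this is optimal in high dimension even among randomized methods [5], [6]. Recent works settle the nonsmooth case [7] and the Hessian-Lipschitz case [8], and study randomization in fixed dimension [9]. In all of them, any stationary point is an acceptable output.

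Another line of work relates training to generalization. The ratio of test progress to training progress in one step is studied in [10], and upper bounds on the federated generalization gap in terms of the number of rounds appear in [1], [11]. These works analyze particular update rules.

The results closest to ours in technique concern Lipschitz differential equations on a fixed horizon. There, $m$ evaluations give an optimal error of order $m^{-1}$ deterministically and $m^{-3/2}$ with randomization [12]–[14]. Related results hold for Langevin dynamics [15], [16]. We borrow the randomized midpoint integrator from this literature, as well as the device of hiding signs in small bumps. However, its upper bounds grow exponentially with the horizon, as does the worst-case distance between gradient descent and gradient flow [17]. Its lower bounds do not apply here, because a learner need not track any trajectory.

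Our Lemma 1 uses the energy-dissipation identity for gradient flows [18], whose defect is the Freidlin–Wentzell action [19]. Spreading a local error along an auxiliary path is also the idea of shifted composition [20].

### C. Motivations and Contributions

Under (1), a small test gradient is easy to obtain, since $\|\nabla\tilde{\mathcal L}\|\le(1+\phi)\|\nabla\mathcal L\|$. The test loss is harder to control. For $\phi<1$ the two losses have the same stationary points, but they may rank them differently. Gradient flow never raises the test loss, whereas discretization, noise or pruning may divert training to a stationary point where it is higher. To our knowledge, the cost of preventing this has not been determined. Our contributions are as follows.

- **Generalization analysis:** We show that a deviation from gradient flow enlarges the gap only by its square, and that these contributions add up without exponential amplification. This yields a scheme that reaches an $\varepsilon$-stationary point with a gap within a factor $1+\delta$ of the ideal, up to a small additive term, provided that the gradient bias is small.
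- **Matching lower bounds:** For small $\delta$ and $\varepsilon$, large dimension, and model radius at least $\Delta/\varepsilon$, we prove that its round complexity is optimal up to a constant. The two terms of the lower bound in [6] are multiplied by $\delta^{-1/3}$ and $\delta^{-1}$. With noiseless gradients, deterministic schemes pay $\delta^{-1/2}$, so randomization helps here although it does not help for stationarity alone.
- **Limits of resource optimization:** In the same regime, the largest tolerable bias from pruning and client selection has order $\sqrt\delta\,\varepsilon$. We also derive a necessary condition on the energy and delay budgets.

Section II describes the system model. Section III gives the upper bounds, Section IV gives the lower bounds, and Section V concludes. Proofs are in the appendices.

## II. System Model

### A. Parameter-efficient FEEL

A server and its clients train a model $\omega\in\mathbb R^M$ starting from $\omega^{(0)}$. Let $\lambda\in[0,1)$ be the pruning ratio. In each round, the server broadcasts a model $\tilde\omega$ with at least $\lfloor\lambda M\rfloor$ zero entries. It then receives the average $G(\tilde\omega)$ of the mini-batch gradients of the selected clients.

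As in the analysis of [1], $G(\tilde\omega)$ is a full vector. The lower bounds remain valid if only its retained entries are uploaded. A round that evaluates $k$ different models counts as $k$ rounds.

A *scheme* is any measurable rule, possibly randomized, that chooses each broadcast model from the earlier replies, stops almost surely, and outputs a model $\hat\omega$. The output need not be pruned. The scheme knows all constants introduced below, including $\phi$, but it never evaluates the test loss.

We define the training progress and the growth of the generalization gap as
$$P(\omega)=\mathcal L(\omega^{(0)})-\mathcal L(\omega),\qquad \Gamma(\omega)=(\tilde{\mathcal L}-\mathcal L)(\omega)-(\tilde{\mathcal L}-\mathcal L)(\omega^{(0)}).$$
The test loss thus changes by $\Gamma-P$. The gap has the opposite sign in [1], which is immaterial because (1) is invariant under $\tilde{\mathcal L}\mapsto2\mathcal L-\tilde{\mathcal L}$.

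### B. System Delay and Energy Consumption

We use the computation model of [1]. Suppose that in every round $s$ some client executes at least $Y$ cycles at a clock frequency $F_s$. That round then takes time at least $Y/F_s$ and energy at least $\varpi YF_s^2$, where $\varpi>0$ is a hardware constant. Total energy and delay may never exceed $E_0$ and $T_0$.

## III. Convergence Analysis

### A. Assumptions for Convergence Analysis

**Assumption 1 (Smoothness).** The gradient $\nabla\mathcal L$ is $L$-Lipschitz, and $\mathcal L(\omega^{(0)})-\inf\mathcal L\le\Delta$.

**Assumption 2 (Gradient feedback).** The reply is $G(\tilde\omega)=\nabla\mathcal L(\tilde\omega)+b+\xi$, where $\|b\|\le\zeta$. Conditionally on the past and on $\tilde\omega$, we have $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$.

The selection rule and batch size enter only through the bias $\zeta$ and the variance $\sigma^2$. The unbiased setting of [1] is $\zeta=0$.

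**Assumption 3 (Bounded model).** We have $\|\omega^{(0)}\|\le B$, and $\langle\nabla\mathcal L(\omega),\omega\rangle\ge0$ whenever $\|\omega\|\ge B$. If $\lambda=0$, we allow $B=\infty$ and read $\sqrt\lambda B$ as zero.

Gradient flow therefore stays in the ball of radius $B$. Removing the $\lfloor\lambda M\rfloor$ smallest entries moves a model in this ball by at most $\sqrt\lambda B$. We denote the combined bias level by
$$\rho=\zeta+L\sqrt\lambda B .$$

**Assumption 4 (Generalization statement).** The test loss is continuously differentiable and satisfies (1) with $\phi>0$.

**Remark 1.** Inequality (1) is stated in [1, Lemma 1] for general losses, but it has to be assumed. For the loss $(\omega-z)^2/2$ with different training and test means, it fails at the training minimizer for every finite $\phi$. It does hold if the variance of the per-sample training gradients is at most $A^2\|\nabla\mathcal L\|^2$. Cauchy–Schwarz then gives $\phi=A\sqrt{\chi^2(\text{test}\,\|\,\text{train})}$. Granting (1) only strengthens our lower bounds.

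The admissible test loss $(1-\phi)\mathcal L$ has $\Gamma=\phi P$ at every model. Along gradient flow, on the other hand, $|\dot\Gamma|\le\phi\|\nabla\mathcal L\|^2=\phi\dot P$. Hence $\phi P$ is the ideal guarantee, and we measure schemes against it.

**Definition 1.** A scheme is *$(\varepsilon,\delta)$-accurate* if, on every instance satisfying Assumptions 1–4,
$$\mathbb E\|\nabla\tilde{\mathcal L}(\hat\omega)\|^2\le(1+\phi)^2\varepsilon^2, \tag{2}$$
$$\mathbb E\,\Gamma(\hat\omega)\le\phi\big[(1+\delta)\,\mathbb EP(\hat\omega)+\delta\varepsilon^2/L\big]. \tag{3}$$
Let $S_{\rm rand}$ be the infimum, over accurate schemes, of the worst-case expected number of rounds, where the worst case includes the dimension. Define $S_{\rm det}$ likewise for deterministic schemes.

Taking $\tilde{\mathcal L}=(1+\phi)\mathcal L$ shows that requiring (2) on all instances is equivalent to requiring $\mathbb E\|\nabla\mathcal L(\hat\omega)\|^2\le\varepsilon^2$. The additive term in (3) allows for noise moving a scheme away from an initial model that is already stationary.

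### B. Convergence Analysis Based on Generalization Gap

Let $\Phi(\omega)$ be the point reached from $\omega$ by gradient flow in time $1/(4L)$. We first quantify the effect of missing this point.

**Lemma 1.** Under Assumptions 1 and 4, for any $\omega,\omega'$ and $e=\omega'-\Phi(\omega)$,
$$|\Gamma(\omega')-\Gamma(\omega)|\le\phi\big[P(\omega')-P(\omega)+4L\|e\|^2\big], \tag{4}$$
$$P(\omega')-P(\omega)\ge\frac{\|\nabla\mathcal L(\omega)\|^2}{18L}-9L\|e\|^2. \tag{5}$$

*Proof:* See Appendix A.

Next, we approximate $\Phi$. Let $\Pi$ be the projection onto the ball of radius $B$. A call $\mathcal G(z)$ removes the $\lfloor\lambda M\rfloor$ entries of $\Pi z$ with the smallest magnitudes, broadcasts the result, and returns the reply. A *block* of length $m$ starts from $z_0=\omega$, uses the step size $\eta=1/(4Lm)$, performs
$$z_k'=z_k-U_k\eta\,\mathcal G(z_k),\qquad z_{k+1}=z_k-\eta\,\mathcal G(z'_k),\qquad 0\le k<m,$$
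and returns $\Pi z_m$. We use two kinds of blocks, indexed by $q$.

- In a *midpoint block* ($q=3$), the $U_k$ are independent and uniform on $[0,1]$. It takes $2m$ rounds.
- In a *FedSGD block* ($q=2$), $U_k=0$ and the first call is omitted. It takes $m$ rounds.

**Lemma 2.** Under Assumptions 1–3, a block started at $\omega$ with $\|\omega\|\le B$ satisfies
$$L^2\,\mathbb E\|\Pi z_m-\Phi(\omega)\|^2\le\frac{\|\nabla\mathcal L(\omega)\|^2}{m^q}+\frac{\sigma^2}{m}+\rho^2 .$$

*Proof:* See Appendix B.

These lemmas bound the gap of ordinary pruned training.

**Proposition 1.** Under Assumptions 1–4, run consecutive FedSGD blocks of length $m\ge18$ for $S$ rounds in total. The resulting model $\omega^{(S)}$ satisfies
$$\mathbb E|\Gamma(\omega^{(S)})|\le\phi\Big[\Big(1+\frac{144}{m^2}\Big)\mathbb EP(\omega^{(S)})+\big(128\eta^2L\sigma^2+32\eta\rho^2\big)S\Big].$$

*Proof:* See Appendix C.

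**Remark 2.** The per-round bound in [1, Proposition 1] vanishes neither at $\phi=0$ nor as $\eta\to0$. In Proposition 1, every term is proportional to $\phi$, and the noise contributes only $O(\phi\eta^2L\sigma^2)$ per round.

It remains to decide when to stop. Algorithm 1 uses tests that become rarer and more precise, which avoids logarithmic factors.

> **Algorithm 1.** Set $\kappa=10^{-5}\delta$, $m=\lceil\max\{\kappa^{-1/q},\sigma^2/(\kappa\varepsilon^2)\}\rceil$ and $n_0=\max\{1,\lceil256\sigma^2/\varepsilon^2\rceil\}$. Start with $k=0$ and $\omega=\omega^{(0)}$, and repeat:
> 1. With probability $2^{-k}$, average $2^kn_0$ calls $\mathcal G(\omega)$. If the average has norm at most $\varepsilon/2$, output $\omega$ and stop. If it is larger, increase $k$ by one.
> 2. Replace $\omega$ by the result of a block of length $m$.

**Theorem 1.** Let Assumptions 1–4 hold, with $0<\delta\le1$, $\varepsilon^2\le L\Delta$ and $\rho^2\le10^{-5}\delta\varepsilon^2$. For $q\in\{2,3\}$, Algorithm 1 is $(\varepsilon,\delta)$-accurate, and its expected number of rounds is
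$$O\Big(\frac{L\Delta}{\varepsilon^2}\Big(\delta^{-1/q}+\frac{\sigma^2}{\delta\varepsilon^2}\Big)\Big).$$
If $\sigma=0$ and $q=2$, the same holds for the deterministic scheme that tests with a single call before every block.

*Proof:* See Appendix C.

## IV. Limits of Joint Resource Optimization

This section shows that Theorem 1 cannot be improved beyond constants. Here $c,\delta_0>0$ are sufficiently small absolute constants, and $C$ is a sufficiently large one.

### A. Number of Training Rounds

**Theorem 2.** Let $\phi>0$, $0<\delta\le\delta_0$, $\varepsilon^2\le cL\Delta$ and $B\ge\Delta/\varepsilon$. Then, for all $\lambda$ and $\zeta$, including zero,
$$S_{\rm rand}\ge c\,\frac{L\Delta}{\varepsilon^2}\Big(\delta^{-1/3}+\frac{\sigma^2}{\delta\varepsilon^2}\Big).$$
If $\sigma=0$, then also
$$S_{\rm det}\ge c\,\frac{L\Delta}{\varepsilon^2}\,\delta^{-1/2}.$$
The hard instances have $M\le L\Delta/\varepsilon^2$ and $(1+2\phi)L$-smooth test losses. The bounds still hold if (3) is replaced by $\mathbb E\Gamma(\hat\omega)\le\phi[\mathbb EP(\hat\omega)+\delta\Delta]$.

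*Proof:* See Appendices D and E.

The construction has one clock coordinate, which must pass through $\Theta(L\Delta/\varepsilon^2)$ stages before the gradient can be small. Each stage controls one further coordinate. That coordinate is first held in a valley, is then pushed by $m$ hidden impulses, and is finally released from a ridge. The valley prevents a cheap correction in advance, and the ridge prevents one afterwards.

The training loss is the same on both sides of the ridge. However, we construct a test loss that charges the squared net push whenever the output lies on the side opposite to that push. An accurate scheme must therefore learn the sign of the net push in most stages.

**Remark 3.** FedSGD blocks are optimal among deterministic schemes when $\sigma=0$, and among all schemes when $\sigma^2\ge\sqrt\delta\,\varepsilon^2$. With noiseless gradients, every deterministic scheme loses a factor of order $\delta^{-1/6}$ against midpoint blocks.

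### B. Pruning Ratio and Client Selection

**Theorem 3.** Let $\phi>0$, $0<\delta\le\delta_0$, $\varepsilon^2\le cL\Delta$ and $\varepsilon\le cLB$. If $\rho^2\ge C\delta\varepsilon^2$, then no scheme is $(\varepsilon,\delta)$-accurate, even with $\sigma=0$ and unlimited rounds.

*Proof:* See Appendix F.

The theorem covers every choice of pruning masks, including adaptive and random ones, and every rescaling of the retained weights.

### C. Test Loss, Energy and Delay

For $\phi<1$ and $\delta=(1-\phi)/\phi$, condition (3) becomes
$$\mathbb E\tilde{\mathcal L}(\hat\omega)\le\tilde{\mathcal L}(\omega^{(0)})+(1-\phi)\varepsilon^2/L. \tag{6}$$
It asks that training should not raise the test loss, up to a small slack. Values of $\phi$ near one correspond to overfitting. Indeed, if the training gradient is the test gradient plus an orthogonal error, the ratio in (1) tends to one as the error dominates (cf. [10]).

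**Corollary 1.** Let $1/(1+\delta_0)\le\phi<1$, $\varepsilon^2\le cL\Delta$, $B\ge\Delta/\varepsilon$ and $\rho^2\le10^{-5}(1-\phi)\varepsilon^2$. The optimal expected number of rounds for (2) and (6) is
$$S_{\rm rand}=\Theta\Big(\frac{L\Delta}{\varepsilon^2}\Big((1-\phi)^{-1/3}+\frac{\sigma^2}{(1-\phi)\varepsilon^2}\Big)\Big).$$
Any scheme that meets (2) and (6) within the budgets of Section II-B requires $E_0T_0^2\ge\varpi Y^3S_{\rm rand}^3$.

*Proof:* The first claim follows from Theorems 1 and 2. For a run with $S$ rounds, Hölder's inequality gives
$$S^3\le\Big(\sum_sF_s^2\Big)\Big(\sum_sF_s^{-1}\Big)^2\le\frac{E_0T_0^2}{\varpi Y^3}.\qquad\blacksquare$$

**Remark 4.** In [1, Theorem 1], the generalization statements and the pruning ratios appear in separate additive terms. Once the test loss must also be protected, they interact. In the regime of Corollary 1 with $\zeta=0$, Theorems 1 and 3 show that the largest admissible pruning ratio has order
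$$\frac{(1-\phi)\,\varepsilon^2}{L^2B^2}.$$
No allocation of power, bandwidth or clock frequency can compensate for a larger one.

## V. Conclusions

This paper determined how closely FEEL can approach the ideal generalization gap under a relative gradient discrepancy. For small $\delta$ and $\varepsilon$ and a sufficiently large model radius, the upper and lower bounds match up to constants for randomized schemes, for noiseless deterministic schemes, and for the tolerable bias. The results are worst-case statements, and the constants have not been optimized. The round complexity in fixed dimension, and for model radii below $\Delta/\varepsilon$, remains open.

## Appendix A: Proof of Lemma 1

In Appendices A–C we divide both losses by $L$, so that $L=1$, and we write $f=\mathcal L$. Let $x(t)$ be the gradient flow from $\omega$, and let $g=\|\nabla f(\omega)\|$. Grönwall's inequality gives $\|x(t)-\omega\|\le(\exp(t)-1)g\le g/3$ for $t\le1/4$. Hence
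$$\tfrac23g\le\|\nabla f(x(t))\|\le\tfrac43g,\qquad 0\le t\le\tfrac14. \tag{7}$$

The path $z(t)=x(t)+4te$ joins $\omega$ to $\omega'$ in time $1/4$. It satisfies $\|\dot z+\nabla f(z)\|\le4\|e\|+\|z-x\|\le5\|e\|$. By (1),
$$\Big|\frac{d}{dt}\Gamma(z)\Big|\le\frac\phi2\big(\|\nabla f(z)\|^2+\|\dot z\|^2\big)=\phi\Big(\frac d{dt}P(z)+\frac12\|\dot z+\nabla f(z)\|^2\Big).$$
Integrating proves (4), since $25/8\le4$.

By (7), $f(\omega)-f(\Phi(\omega))\ge g^2/9$. Smoothness gives
$$f(\omega')-f(\Phi(\omega))\le\tfrac43g\|e\|+\tfrac12\|e\|^2\le g^2/18+9\|e\|^2,$$
which proves (5). $\blacksquare$

## Appendix B: Proof of Lemma 2

For any $x$ in the ball, a call with noise $\xi$ satisfies
$$\|\mathcal G(z)-\xi-\nabla f(x)\|\le\rho+\|z-x\|. \tag{8}$$
Let $t_k=k\eta$, $t_k'=(k+U_k)\eta$ and $d_k=z_k-x(t_k)$. Let $\xi_k$ and $\xi_k'$ be the noises of the two calls in step $k$, with $\xi_k=0$ if the first call is omitted. Then
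$$d_{k+1}=d_k-\eta V_k-\eta\xi_k'-D_k,$$
where
$$V_k=\mathcal G(z_k')-\xi_k'-\nabla f(x(t_k')),\qquad D_k=\eta\nabla f(x(t_k'))-\int_{t_k}^{t_{k+1}}\nabla f(x(t))\,dt .$$

By (7), the map $t\mapsto\nabla f(x(t))$ is $\frac43g$-Lipschitz. Thus $\|D_k\|\le\frac43g\eta^2$. Applying (8) to both calls gives
$$\|V_k\|\le\rho+\|z_k'-x(t_k')\|\le(1+\eta)(\rho+\|d_k\|)+\eta\|\xi_k\|+\tfrac43g\eta^2 .$$

We now bound the root mean square of the partial sums. The $\xi_k'$ are martingale differences, so the sums of $\eta\xi'_k$ contribute at most $\sigma/(4\sqrt m)$. The sums of $D_k$ contribute at most $g/(12m)$. For midpoint blocks the $D_k$ are independent and centered, and this improves to $g/(12m^{3/2})$.

Let $A=\max_{k\le m}(\mathbb E\|d_k\|^2)^{1/2}$, which is finite. Using $m\eta=1/4$ and $\eta\le1/4$, we obtain
$$A\le\frac5{16}(A+\rho)+\frac{\sigma}{16m}+\frac g{48m^2}+\frac\sigma{4\sqrt m}+\frac g{12m^{q/2}} .$$
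Hence $A\le\frac5{11}(\rho+\sigma m^{-1/2}+gm^{-q/2})$, and $A^2\le\rho^2+\sigma^2/m+g^2/m^q$. The final projection does not increase the error, since $\Phi(\omega)$ lies in the ball. $\blacksquare$

## Appendix C: Proofs of Proposition 1 and Theorem 1

Let $\omega_j$ be the model after $j$ blocks. Put $g_j=\|\nabla f(\omega_j)\|$ and $e_j=\omega_{j+1}-\Phi(\omega_j)$. For a run ending at $\hat\omega$, define $Q=\mathbb E\sum_jg_j^2$ and $R=\mathbb E\sum_j\|e_j\|^2$, where the sums are over the executed blocks. Write $\bar P=\mathbb EP(\hat\omega)$. Summing Lemma 1 gives
$$\mathbb E|\Gamma(\hat\omega)|\le\phi(\bar P+4R),\qquad Q\le18\bar P+162R. \tag{9}$$

*Proof of Proposition 1.* Lemma 2 gives $R\le Q/m^2+(S/m)(\sigma^2/m+\rho^2)$. Since $162/m^2\le1/2$, (9) yields
$$4R\le144\bar P/m^2+8(S/m)(\sigma^2/m+\rho^2).$$
Substituting $1/m=4\eta$ in the last term completes the proof. $\blacksquare$

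*Proof of Theorem 1.* We first truncate Algorithm 1 after finitely many iterations. Let $N$ be the expected number of iterations that are started. Note that $\rho\le\varepsilon/8$.

*Number of iterations.* A test with index $k$ returns $\nabla f(\omega_j)$, plus a bias of norm at most $\rho$, plus a noise $\bar\xi$ with $\mathbb E\|\bar\xi\|^2\le2^{-k}\varepsilon^2/256$. Say that the test *fails* if its norm exceeds $\varepsilon/2$. Let $\pi_j$ be the conditional probability that a test at iteration $j$ fails, if performed.

If $g_j\le\varepsilon/4$, failure requires $\|\bar\xi\|>\varepsilon/8$, so $\pi_j\le1/4$. In all cases, $\pi_j$ is at most the conditional probability $\pi_j'$ that block $j$ is executed. Therefore
$$\pi_j\le\tfrac14+16\pi_j'g_j^2/\varepsilon^2 .$$
The performed tests have indices $0,1,2,\dots$, and all except possibly the last one fail. Thus $\sum_{\rm tests}2^k\le1+2\sum_{\rm failed}2^k$. Since a test is performed with probability $2^{-k}$, taking expectations gives
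$$N\le1+2\,\mathbb E\sum_j\pi_j\le1+N/2+32Q/\varepsilon^2 .$$
Hence $N\le2+64Q/\varepsilon^2$. This also holds for the deterministic scheme, in which every executed block has $g_j>\varepsilon/4$.

*Generalization gap.* By Lemma 2 and the choice of $m$,
$$R\le\kappa(Q+2\varepsilon^2N)\le\kappa(129Q+4\varepsilon^2).$$
Insert (9) and use $129\cdot162\,\kappa\le1/2$. This gives $R\le\kappa(4644\bar P+8\varepsilon^2)$. In particular $\bar P+\varepsilon^2\ge0$, and
$$4R\le\delta(\bar P+\varepsilon^2). \tag{10}$$
Since $\bar P\le\Delta$ and $\varepsilon^2\le\Delta$, we get $R,Q=O(\Delta)$ and $N=O(\Delta/\varepsilon^2)$, uniformly in the truncation. By monotone convergence, the untruncated algorithm stops almost surely and has finite $N$, $Q$ and $R$. The same argument therefore applies to it, and (9) and (10) give (3). Each iteration costs at most $2m+n_0$ rounds in conditional expectation, which proves the round bound.

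*Stationarity.* At the output, $\|\nabla f(\hat\omega)\|\le\varepsilon/2+\varepsilon/8+\|\bar\xi_{\rm last}\|$. Each index is tested at most once, so
$$\mathbb E\|\bar\xi_{\rm last}\|^2\le\sum_{k\ge0}2^{-k}\varepsilon^2/256=\varepsilon^2/128 .$$
Thus $\mathbb E\|\nabla f(\hat\omega)\|^2\le\varepsilon^2$, and (2) follows from (1). $\blacksquare$

## Appendix D: Construction of the Hard Instances

### 1) Training loss

Let $\Theta(x)=1-10x^3+15x^4-6x^5$ on $[0,1]$, extended by $1$ to the left and by $0$ to the right. Then $\beta=-\Theta'$ is supported on $[0,1]$ and has integral one. It satisfies $0\le\beta\le2$, $|\beta'|\le6$ and, almost everywhere, $|\beta''|\le60$.

Fix integers $K,m\ge1$, a number $\vartheta\in(0,1]$, and an array $\theta\in[-\vartheta,\vartheta]^{K\times m}$. With $r=1/m$, define
$$a(s)=\Theta(s)+\Theta(s-2)-1,\qquad \Lambda(y)=\int_0^y\Theta(|z|/r-1)\,dz,$$
$$h_i(s)=r\sum_{k=1}^m\theta_{ik}\,\beta\big(m(s-1)-k+1\big).$$
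These functions have the following properties.

- The function $a$ is nonincreasing. It equals $1$ for $s\le0$, $0$ on $[1,2]$, and $-1$ for $s\ge3$.
- The function $\Lambda$ is odd and equals $y$ for $|y|\le r$. Moreover, $|\Lambda|\le2r$, $|\Lambda'|\le1$ and $|\Lambda''|\le2m$.
- The function $h_i$ is supported on $[1,2]$, with $|h_i|\le2\vartheta r$, $|h_i'|\le6\vartheta$ and $|h_i''|\le60m$.

Write $x=(t,y_1,\dots,y_K)$, $s_i=t-3(i-1)$ and $\mathcal K=[0,3K]\times[-1,1]^K$. The initial point is $0$, and the training loss is
$$f_\theta(x)=-100t+\tfrac12\operatorname{dist}(x,\mathcal K)^2+\sum_{i=1}^K\big[2a(s_i)(1-\cos y_i)-h_i(s_i)\Lambda(y_i)\big].$$
*Cell* $(i,k)$ is the set of $x$ with $(k-1)r<s_i-1<kr$. The cells are disjoint. The loss is affine in $\theta$, and $\theta_{ik}$ affects it and its gradient only in cell $(i,k)$.

The $i$th bracket depends on $t$ only in the window $0<s_i<3$, and these windows are disjoint. The bracket, its $y_i$-derivative and its $t$-derivative are bounded in absolute value by $4$, $2$ and $12$, respectively. The distance term has gradient $x$ minus the projection of $x$ onto $\mathcal K$, and this projection has norm at most $3K+\sqrt K$. Consequently,
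$$\partial_tf_\theta\le-88\ \text{ if }t\le3K,\qquad f_\theta(0)-\inf f_\theta\le5304K,\qquad\|\nabla f_\theta(x)-x\|\le118K. \tag{11}$$
The second derivatives of each bracket are bounded by absolute constants. The Hessian of their sum is diagonal except for one symmetric pair of entries. Hence $\nabla f_\theta$ is Lipschitz with an absolute constant.

### 2) Test loss

Fix a threshold $\tau\ge\vartheta/4$ and put $\gamma=\tau r^2/500$. Call stage $i$ *decided* if $|\sum_k\theta_{ik}|\ge\tau$, and let $\varsigma_i$ be the sign of this sum. Let $W(x)$ be the number of decided stages with $\varsigma_iy_i\le0$.

**Lemma 3.** There is a function $\Psi\ge0$, whose gradient is Lipschitz with an absolute constant, such that $\Psi(0)=0$,
$$\Psi(x)\ge\tfrac12\gamma^2W(x)\ \text{ if }t>3K,\qquad\text{and}\qquad\|\nabla\Psi\|^2\le2\langle\nabla\Psi,\nabla f_\theta\rangle\ \text{ everywhere}. \tag{12}$$

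*Proof:* For each decided stage, define
$$p_i(s)=-2\gamma+\int_{-\infty}^s\Big[\frac{\varsigma_ih_i(z)}{100}-\gamma(1-|a(z)|)\Big]dz,\qquad \psi_i(x)=\frac{\gamma^2}2\,\Theta\Big(\frac{\varsigma_iy_i-p_i(s_i)}\gamma\Big).$$
Let $\Psi$ be the sum of these $\psi_i$. We have $1-|a(s)|=\Theta(s-2)-\Theta(s)$, whose integral is $2$. Also $\int\varsigma_ih_i\ge\tau r^2=500\gamma$. Hence
$$p_i\le-2\gamma\ \text{ for }s\le1,\qquad p_i\ge\gamma\ \text{ for }s\ge2. \tag{13}$$
This gives $\Psi(0)=0$ and the first inequality in (12).

A decided stage has $\tau\le m\vartheta$, so $\gamma\le\vartheta r/500$. Thus $|p_i'|\le1$, and $p_i''$ is bounded by an absolute constant. Moreover, $p_i'$ vanishes outside the $i$th window. The Hessian of $\Psi$ is therefore bounded, by the argument used for $f_\theta$. The gradients of the $\psi_i$ are also pairwise orthogonal, so it suffices to prove the second inequality in (12) for a single $\psi_i$.

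By the symmetry $(y_i,\theta_{i\cdot})\mapsto(-y_i,-\theta_{i\cdot})$, assume $\varsigma_i=1$, and drop the index. The gradient of $\psi$ vanishes unless $p\le y\le p+\gamma$. Every partial integral of $h$ is at most $\vartheta r$ in absolute value, so in this strip
$$|y|\le4\gamma+\vartheta r/100\le\vartheta r/50 .$$
Hence $\Lambda(y)=y$ there, and $\partial_yf_\theta=2a\sin y-h$. With $\beta$ evaluated at $(y-p)/\gamma$, we have
$$\|\nabla\psi\|^2=\tfrac14\gamma^2\beta^2(1+p'^2)\le\gamma^2\beta,\qquad 2\langle\nabla\psi,\nabla f_\theta\rangle=\gamma\beta D,$$
where $D=p'\,\partial_tf_\theta-\partial_yf_\theta$. It remains to show that $D\ge\gamma$.

First suppose that $s\le1$ or $s\ge2$, so that $h=0$. By (13), $|y|\ge\gamma$ and $ay\le0$. Thus $-\partial_yf_\theta=2|a|\sin|y|\ge|a|\gamma$. Also $p'=-\gamma(1-|a|)$, and $\partial_tf_\theta\le-88$ wherever $p'\ne0$. Therefore
$$D\ge|a|\gamma+88(1-|a|)\gamma\ge\gamma .$$

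Next suppose that $1\le s\le2$. Then $a=0$, $p'=h/100-\gamma$ and $\partial_tf_\theta=-100-h'y$. The terms $\pm h$ cancel, and
$$D=\gamma(100+h'y)-\frac{hh'y}{100}\ge88\gamma-\frac{12\vartheta^3r^2}{5000}\ge\gamma,$$
where the last step uses $\gamma\ge\vartheta r^2/2000$. $\blacksquare$

The second inequality in (12) is equivalent to $\|\nabla\Psi-\nabla f_\theta\|\le\|\nabla f_\theta\|$. Therefore
$$\tilde f_\theta=f_\theta+\phi(\Psi-f_\theta)$$
satisfies (1), and its gap is exactly $\Gamma=\phi(P+\Psi)$.

### 3) Scaling

Let $\ell\ge1$ be an absolute constant bounding the Lipschitz constants of $\nabla f_\theta$, $\nabla\Psi$ and their variants in Appendix F. Put $u=\ell\varepsilon/L$, and define
$$\mathcal L(\omega)=\varepsilon u\,f_\theta(\omega/u),\qquad\tilde{\mathcal L}(\omega)=\varepsilon u\,\tilde f_\theta(\omega/u).$$
These losses are $L$-smooth and $(1+2\phi)L$-smooth, respectively. By (11), Assumptions 1 and 3 hold whenever
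$$6000K\ell\varepsilon^2/L\le\Delta\qquad\text{and}\qquad B\ge118Ku. \tag{14}$$
Let $\mu=10^6\sqrt\delta$, and choose $\delta_0$ so that $\mu\le1/4$. Write the scaled output as $\hat x=\hat\omega/u=(\hat t,\hat y)$.

**Lemma 4.** Suppose that (14) holds, $\tau\ge\vartheta/4$ and $\tau r^2\ge\mu$. Then every $(\varepsilon,\delta)$-accurate scheme has $\mathbb EW(\hat x)\le K/100$.

*Proof:* Condition (2) for the test loss $(1+\phi)\mathcal L$ gives $\mathbb E\|\nabla f_\theta(\hat x)\|^2\le1$. By (11), $\Pr(\hat t\le3K)\le88^{-2}$, and $P(\hat x)$ is integrable. The law of the output does not depend on the test loss, so we may also apply (3) to $\tilde f_\theta$. In scaled units, it gives
$$\mathbb E\Psi(\hat x)\le\delta\big(\mathbb EP(\hat x)+1\big)\le12000\,\delta K. \tag{15}$$
Since $\gamma^2\ge4\cdot10^6\delta$, (12) yields
$$\mathbb EW\le24000\,\delta K/\gamma^2+K/88^2\le K/100.\qquad\blacksquare$$

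## Appendix E: Proof of Theorem 2

Take $K=\lfloor L\Delta/(6000\ell\varepsilon^2)\rfloor\ge1$. Then (14) holds, because $B\ge\Delta/\varepsilon$. In scaled units $\Delta\le12000K$, so the alternative condition in the theorem also gives $\mathbb E\Psi\le12000\,\delta K$, as in (15). Fix an accurate scheme whose worst-case expected number of rounds $S$ is finite.

### 1) Deterministic schemes

Use exact gradients, and set $m=\lfloor1/(2\mu)\rfloor$, $\vartheta=1$ and $\tau=m/2$. These values satisfy the conditions of Lemma 4.

Run the scheme on $\theta=0$. If $S\le Km/4$, at least $K/2$ stages have at least $m/2$ cells that were never queried. In each such stage $i$, set $\theta_{ik}$ on all unqueried cells to $-1$ if $\hat y_i\ge0$, and to $+1$ otherwise. The replies and the output are unchanged, but now $W\ge K/2$. This contradicts Lemma 4. Hence $S>Km/4=\Omega(K\delta^{-1/2})$.

### 2) Randomized schemes with exact gradients

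Set $m=\lfloor(4\mu)^{-2/3}\rfloor$, $\vartheta=1$ and $\tau=\sqrt m/4$, so that Lemma 4 again applies. Draw the $\theta_{ik}$ as independent uniform signs, and reveal $\theta_{ik}$ when cell $(i,k)$ is queried.

Let $n_i$ be the number of revealed signs in stage $i$, and let $X_i$ be their sum. This sum is a stopped martingale with increments $\pm1$, so $\mathbb EX_i^2=\mathbb En_i$. By Markov's inequality, the event
$$\mathcal E_i=\{n_i\le m/2,\ |X_i|\le\sqrt m/4\}$$
has probability at least $1-18\,\mathbb En_i/m$.

Given the transcript and the output, the unrevealed signs remain independent and uniform. A sum $X$ of $n$ such signs satisfies $\mathbb EX^4\le3n^2$. The Paley–Zygmund inequality thus gives $\Pr(X^2\ge n/2)\ge1/12$.

On $\mathcal E_i$ we have $n\ge m/2$. By symmetry, with conditional probability at least $1/24$, the unrevealed sum has magnitude at least $\sqrt m/2$ and satisfies $X\hat y_i\le0$. In that case, stage $i$ is decided and is counted by $W$. Since $\sum_i\mathbb En_i\le S$,
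$$K/100\ge\mathbb EW\ge(K-18S/m)/24 .$$
Hence $S\ge Km/36=\Omega(K\delta^{-1/3})$.

### 3) Noisy gradients

Let $\sigma>0$. Set $m=1$ and $\vartheta=\tau=\mu$, and draw each $\theta_{i1}$ independently and uniformly from $\{\pm\mu\}$. To answer a query, add a fresh variable $\xi\sim\mathcal N(0,\nu^2)$ to every entry of $\theta$, and return the gradient of the resulting loss.

The reply is unbiased, because the loss is affine in $\theta$. Since $\|\nabla[\beta(s-1)\Lambda(y)]\|^2\le12^2+2^2=148$, the choice $\nu^2=\sigma^2/(148\varepsilon^2)$ satisfies Assumption 2. A query in cell $(i,1)$ reveals at most $\theta_{i1}+\xi$, and a query outside all cells reveals nothing. Let $n_i$ now count all queries in cell $(i,1)$.

We use the change-of-measure inequality [21, Lemma 1] together with Pinsker's inequality. Consider adaptive sampling from several distributions, stopped at an almost surely finite time. Replacing the $i$th distribution changes the probability of any event determined at that time by at most $(\mathbb En_i\cdot\mathrm{KL}/2)^{1/2}$. Here $\mathrm{KL}$ is the divergence between the old and new distributions, which equals $2\mu^2/\nu^2$ when $\theta_{i1}$ is flipped.

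Averaging over $\theta$ and applying Jensen's inequality gives
$$\Pr(\varsigma_i\hat y_i\le0)\ge\tfrac12\big(1-(\mu/\nu)\sqrt{\mathbb En_i}\big).$$
Summing over $i$ and using Cauchy–Schwarz, we obtain
$$\frac1{100}\ge\frac{\mathbb EW}K\ge\frac12\Big(1-\frac\mu\nu\sqrt{S/K}\Big).$$
Hence $S\ge K\nu^2/(2\mu^2)=\Omega(K\sigma^2/(\delta\varepsilon^2))$. Combining this with part 2 proves the bound on $S_{\rm rand}$. $\blacksquare$

## Appendix F: Proof of Theorem 3

Take $K=1$. For small $c$, condition (14) holds and $B'=B/u\ge252$. For large $C$, either $\zeta\ge13\mu\varepsilon$ or $L\sqrt\lambda B\ge16\ell\mu\varepsilon$.

In each case we construct two instances, indexed by $\varsigma=\pm1$, that give identical replies. The conclusion of Lemma 4 then requires $\Pr(\varsigma\hat y_1\le0)\le1/100$ for both signs. This is impossible, since the two events cover every outcome.

### 1) Selection bias

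Let $m=1$, $\vartheta=\tau=\mu$ and $\theta=\varsigma\mu$. Answer every query with the gradient of the loss for $\theta=0$. The bias is at most $\sqrt{148}\,\mu\varepsilon\le\zeta$, so Assumption 2 holds. This occurs, for example, when half of the clients hold $f_0$, the others hold $f_{2\theta}$, and only the first half is selected.

### 2) Pruning

Let $m=\lfloor1/\mu\rfloor$, $\vartheta=1$, $\tau=m$, and $\theta_{1k}=\varsigma$ for all $k$. Then $\mu\le r\le2\mu$ and $\gamma=r/500$. Append a vector $v\in\mathbb R^d$ with $d=\lceil4/\lambda\rceil$. Its initial value $v_0$ has all entries equal to $B'/(2\sqrt d)$. Define
$$\chi_\alpha(v)=\Theta\big(\|v-v_0\|/\alpha-1\big),$$
$$f^+(x,v)=f_{\chi_r(v)\theta}(x)+\tfrac12\|v-v_0\|^2,\qquad \Psi^+(x,v)=\tfrac12\gamma^2-\big(\tfrac12\gamma^2-\Psi(x)\big)\chi_\gamma(v).$$

*Regularity.* The difference $f_\theta-f_0$ is at most $4r^2$ in absolute value, with gradient $O(r)$ and Hessian $O(1)$. The function $\frac12\gamma^2-\Psi$ lies in $[0,\gamma^2/2]$, with gradient $O(\gamma)$ and Hessian $O(1)$. The cutoff $\chi_\alpha$ has gradient at most $2/\alpha$ and Hessian $O(\alpha^{-2})$. Hence $\nabla f^+$ and $\nabla\Psi^+$ are Lipschitz with absolute constants.

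The first two bounds in (11) persist. Moreover,
$$\|\nabla f^+(x,v)-(x,v)\|\le118+8+B'/2\le B' ,$$
and the initial point has norm $B'/2$. Thus Assumption 3 holds.

*Admissibility.* We have $\Psi^+\ge\Psi$ and $\Psi^+(0,v_0)=0$. If $\|v-v_0\|\ge2\gamma$, then $\nabla\Psi^+=0$. Otherwise $\chi_r=1$ near $v$, so $\nabla f^+=(\nabla f_\theta,\,v-v_0)$.

In the latter region, $\nabla_x\Psi^+=\chi_\gamma\nabla\Psi$ with $\chi_\gamma\in[0,1]$. The vector $\nabla_v\Psi^+$ points along $v-v_0$, has norm at most $\gamma$, and vanishes unless $\|v-v_0\|\ge\gamma$. It therefore equals $\alpha(v-v_0)$ for some $\alpha\in[0,1]$. Adding the two components gives
$$\|\nabla\Psi^+\|^2\le2\langle\nabla\Psi^+,\nabla f^+\rangle .$$
So $f^++\phi(\Psi^+-f^+)$ is an admissible test loss, and the proof of Lemma 4 applies unchanged.

*Identical replies.* Every broadcast model has at least $\lfloor\lambda(d+2)\rfloor-2\ge\lambda d/4$ zero entries in $v$. Hence
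$$\|v-v_0\|\ge\sqrt\lambda B'/4\ge4\mu\ge2r .$$
At such points $\chi_r$ and its gradient vanish, so the exact gradient does not depend on $\varsigma$. $\blacksquare$
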